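# Conditional geometric quantiles of multivariate time series: optimal rates under arbitrary covariate dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for nonparametric time series estimators usually depend on assumptions about how quickly serial dependence fades. Rai, Roy, Dattner and Deb (2026) gave such a rate for the kernel estimator of a conditional geometric quantile, with exogenous and short-range dependent covariates. We prove finite-sample bounds for their estimator that require no rate of decay of dependence, no exogeneity and no moments. We then construct a tuning-free estimator whose error at the current covariate exceeds $\varepsilon$ with probability at most $C/(n\varepsilon^{2+k/\beta})$, where $k$ is the covariate dimension and $\beta$ is the unknown smoothness. The covariates need only be bounded and jointly stationary with the responses. The bound is optimal at every small $\varepsilon$, even for independent data. For $\beta<1$, dependence changes the order of the minimax risk at exactly one moment, where it costs a factor $\log n$.

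**Keywords:** geometric quantiles, minimax rate, stochastic regression, time series.

## 1. Introduction

Financial series are persistent and heavy-tailed, and the variables used to predict returns are themselves moved by past returns. Nonparametric methods avoid assumptions on the shape of a regression, but their guarantees usually rest on further assumptions about the distribution and memory of the covariates. Our aim is to remove these for multivariate conditional quantiles.

Rai et al. (2026) study the model

$$Y_t=\mu(X_t)+\Sigma^{1/2}(X_t)e_t,\tag{1}$$

with $Y_t\in\mathbb R^p$, covariates in a compact subset of $\mathbb R^k$, and independent, identically distributed (iid) errors. For $\|u\|<1$, the conditional geometric quantile $Q(u,x)$ minimizes $E[\|Y_t-q\|-\|Y_t\|-\langle u,q\rangle\mid X_t=x]$ over $q$. Their Theorem 4 states that the kernel estimator with bandwidth $b$ satisfies

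$$\|\hat q_n(u,x)-Q(u,x)\|=O_P\Big(\sqrt{p/(nb^k)}\Big).\tag{2}$$

They assume fixed $p$, fourth moments, and twice differentiable $\mu$ and $\Sigma$. Their covariates are stationary, short-range dependent and independent of the errors, with smooth marginal and conditional densities. Since they take $nb^{k+4}\to0$, the bound (2) is of larger order than $n^{-2/(k+4)}$.

At a fixed $x$, some assumption must bring the series near $x$. In risk forecasting, however, the quantile is wanted at the current covariate $X_{n+1}$, and a stationary series cannot often be in a place it has rarely visited. We show that this is enough for the optimal rate.

We make three contributions. First, Theorem 1 gives finite-sample bounds for the same estimator, for every $p\ge2$ and with arbitrary feedback from responses to covariates. At a fixed point it yields (2) with no rate of decay of dependence (Corollary 1). At $X_{n+1}$ it yields the same stochastic term under stationarity alone.

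Second, our main result, Theorem 3, gives a single estimator $\bar q_n$ such that, for fixed $p$,

$$P\big(\|\bar q_n-Q(u,X_{n+1})\|>\varepsilon\big)\le\frac{C}{n\,\varepsilon^{2+k/\beta}},\qquad n\ge1,\quad 0<\varepsilon\le1,\tag{3}$$

whenever the series is stationary and $Q(u,\cdot)$ has Hölder smoothness $\beta>0$. No mixing, ergodicity or covariate density is required. Under the smoothness assumed by Rai et al., the resulting rate is $n^{-2/(k+4)}$. Even without stationarity, the expected number of errors larger than $\varepsilon$ over the infinite future is $O(\varepsilon^{-2-k/\beta})$.

Third, Theorem 4 shows that (3) cannot be improved, and compares the minimax risks for independent and dependent data.

Section 2 reviews earlier work and Section 3 contains the theory. Section 4 applies it to model (1), and Section 5 concludes. Proofs are in the Appendix.

## 2. Literature Review

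Geometric quantiles are due to Chaudhuri (1996). Their conditional versions were studied for independent data by Cheng and De Gooijer (2007) and Chowdhury and Chaudhuri (2019), and for spatio-temporal data by Deb, Neves and Roy (2024). The dependence framework of Rai et al. comes from Zhao and Wu (2008), who allow long memory subject to conditions linking it to the bandwidth. For mean regression at a fixed point, martingale arguments are known to replace mixing (Laïb and Louani, 2010; Delattre and Gaïffas, 2011). Our fixed-point bound follows that approach, together with a curvature inequality of the kind used by Minsker and Strawn (2024).

For general stationary ergodic series, Yakowitz et al. (1999) and Biau and Patra (2011) prove consistency without rates, as do Zhai, Cheng and Wu (2026, Lemma 10) for linear quantile regression. Rates for arbitrary covariate sequences are known for time-averaged risk. See Kulkarni and Posner (1995) for nearest neighbours, Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015) for squared loss, and Wintenberger (2024) for losses that are curved only on average. These are the closest predecessors of Theorem 3. However, a cumulative squared error of order $n^{k/(2\beta+k)}$ gives only the tail exponent $2$, and it allows the number of large errors to grow with $n$. It does not imply (3).

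Bounds on the number of errors appear in noisy classification (Ben-David, Pál and Shalev-Shwartz, 2009) and, with logarithmic factors, in bandit and reinforcement learning (Russo and Van Roy, 2013; Dann, Lattimore and Brunskill, 2017). Han, Jana and Wu (2023) found a logarithmic cost of dependence in predicting finite Markov chains, of which Theorem 4(iii) is a nonparametric counterpart. We know of no earlier bound of the form (3) under stationarity alone, even for a scalar mean.

Our construction borrows several devices. The balancing of bets comes from defensive forecasting (Vovk, Takemura and Shafer, 2005), and mixing over stakes from Koolen and van Erven (2015). We also use the piecewise polynomial nets of Kolmogorov and Tikhomirov (1959) and the majority rule of Nemirovsky and Yudin (1983). As in Han et al. (2023), stationarity is exploited by combining all window lengths. The step that produces (3) is to give each bettor its own tolerance zone, as in the insensitive loss of Vapnik (1995), and to balance all tolerances at once.

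## 3. Methodology

Fix $p\ge2$ and $\|u\|<1$, and write $Q(x)=Q(u,x)$. Let $S(y)=y/\|y\|$, with $S(0)=0$. The symbol $\preceq$ denotes the order on symmetric matrices. Positive constants $c,C$ may depend on $k$, $\beta$, the kernel and the number $\kappa$ below. Unless stated otherwise, they do not depend on $n,p,L,b,\varepsilon$ or the law of the series.

### 3.1 Mathematical framework

Let $(\mathcal F_t)$ be a filtration such that $X_t\in\mathcal X\subseteq[0,1]^k$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. Thus $X_t$ may depend in any way on the past. Write $E_{t-1}$ for conditional expectation given $\mathcal F_{t-1}$, and put

$$\xi_t=Y_t-Q(X_t),\qquad J(y)=\frac{\sqrt p}{\|y\|+\sqrt p}\big(I-S(y)S(y)^\top\big).$$

Throughout Section 3 we assume that, almost surely for every $t$:

**(A1)** $E_{t-1}S(\xi_t)=-u$.

**(A2)** For a constant $\kappa\ge1$,

$$E_{t-1}J(\xi_t)\succeq\frac1\kappa I,\qquad E_{t-1}\frac{\sqrt p}{\|\xi_t\|}\le\kappa,\qquad \operatorname{Var}_{t-1}S(\xi_t)\preceq\frac\kappa pI.$$

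Condition (A1) says that $Q(X_t)$ is the geometric quantile of $Y_t$ given the past. The first two parts of (A2) bound the curvature of the criterion at its minimum. The third is automatic if $\kappa\ge p$ and serves only to track the dimension. No positive moment is required. Section 4 verifies both conditions in model (1). For standard Gaussian errors, $\kappa$ can be chosen independently of $p$, as shown in the proof of Theorem 4.

Let $\mathcal H(\beta,L)$ be the usual Hölder ball of functions $[0,1]^k\to\mathbb R^p$. With $d=\lceil\beta\rceil-1$, all partial derivatives of order at most $d$ have norm at most $L$, and those of order $d$ are $(\beta-d)$-Hölder with constant $L$.

### 3.2 Estimation procedure and finite-sample theory for the kernel estimator

Let $K$ be Lipschitz and supported in the unit ball, with $0\le K\le1$ and $K(0)>0$. Put $K_t(x)=K((X_t-x)/b)$ and $\nu_t(x)=K_t(x)/\sum_{i\le n}K_i(x)$. The estimator of Rai et al. is

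$$\hat q_n(x)\in\operatorname*{argmin}_q\sum_{t=1}^n\nu_t(x)\big\{\|Y_t-q\|+\langle u,Y_t-q\rangle\big\}.$$

We take the minimizer of least norm, and zero if all weights vanish. Let $\omega(b)$ be the supremum of $\|Q(x)-Q(x')\|$ over $\|x-x'\|\le b$. The bias is measured by

$$B_n(x)=\sqrt p\,\Big\|\sum_{t=1}^n\nu_t(x)\,E_{t-1}\big[S(Y_t-Q(x))+u\big]\Big\|.$$

**Theorem 1.** *Let $0<b\le1$ and $\varepsilon>0$, with $\varepsilon+\omega(b)\le c\sqrt p$.*

*(i) For every $x\in\mathcal X$ and $m>0$, we have $B_n(x)\le2\kappa\omega(b)$ and*

$$P\Big(\|\hat q_n(x)-Q(x)\|>C\{\varepsilon+B_n(x)\},\ \sum_{t\le n}K_t(x)\ge m\Big)\le Ce^{-cm\varepsilon^2/p}.$$

*(ii) If $(X_t,Y_t)$ is stationary, then*

$$P\Big(\|\hat q_n(X_{n+1})-Q(X_{n+1})\|>C\{\varepsilon+\omega(b)\}\Big)\le\frac C\varepsilon\sqrt{\frac p{nb^k}}.$$

For part (ii), we count the inaccurate estimates made along a stretch of the series, one small cube at a time. Stationarity turns the count into a probability.

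No analogue of (ii) holds at a fixed point. Consider the stationary chain that is redrawn uniformly with probability $n^{-2}$ and otherwise stays where it is. With probability bounded away from zero, the sample misses a fixed small neighbourhood of $x$. Functions that differ only there cannot then be distinguished.

### 3.3 Estimation procedure and finite-sample theory for unknown smoothness

With irregular covariates, the first-order bias of a local constant estimator need not cancel. We therefore use a different estimator to exploit higher smoothness.

Let $\Pi$ be a probability distribution on a countable family of Borel functions $g:\mathcal X\to\mathbb R^p$. A *bettor* is a triple $\gamma=(g,\rho,a)$, with tolerance $\rho=2^{-i}$ and stake $a=2^{-j}$ for integers $i,j\ge2$. Its initial capital is $W_0(\gamma)=\Pi(g)/(ij)^2$. With $\chi(z)=\min\{1,(z-1)_+\}$, its bet against a forecast $q$ is

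$$\phi_{\gamma,t}(q)=a\,\chi\big(\|g(X_t)-q\|/\rho\big)\,S\big(g(X_t)-q\big).$$

The bettor therefore abstains when the forecast is within its tolerance. At time $t\ge1$, the forecast $\tilde q_t$ is the solution of least norm of

$$\sum_\gamma W_{t-1}(\gamma)\,\phi_{\gamma,t}(q)=0.\tag{4}$$

Once $Y_t$ is observed, the capitals become

$$W_t(\gamma)=W_{t-1}(\gamma)\Big[1+\big\langle\phi_{\gamma,t}(\tilde q_t),\,S(Y_t-\tilde q_t)+u\big\rangle\Big].\tag{5}$$

Define

$$N(\varepsilon)=\#\{t\ge1:\|\tilde q_t-Q(X_t)\|>\varepsilon\},\qquad H(\delta)=-\log\Pi\Big\{g:\sup_{\mathcal X}\|g-Q\|\le\delta\Big\}.$$

**Theorem 2.** *The recursion (4)–(5) is well defined. For every covariate sequence, stationary or not, and every $0<\varepsilon\le1$,*

$$E\exp\Big\{\frac{c\,\varepsilon^2N(\varepsilon)}{1+\varepsilon\sqrt p}\Big\}\le C\log^4(2/\varepsilon)\,\exp H\Big(\frac\varepsilon{18\kappa}\Big).$$

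Equation (4) keeps the total capital constant. A bettor close to $Q$ gains on average whenever the forecast is poor, and its tolerance prevents it from losing on average when the forecast is good. Its approximation error therefore does not accumulate over time.

We now choose $\Pi$. Let $\mathcal P_d$ be a smallest $1$-net, in the supremum norm on $[0,1]^k$, of the $\mathbb R^p$-valued polynomials of degree at most $d$ and norm at most $2^{d+3}$. Draw independent integers $d,D,l\ge0$, each equal to $i$ with probability proportional to $(1+i)^{-2}$. For every dyadic cube $A$ of side at least $2^{-D}$, draw $P_A$ independently and uniformly from $\mathcal P_d$. Let $\Pi$ be the law of

$$g(x)=\sum_{j=0}^D\delta_j\,P_{A_j(x)}\big(T_{A_j(x)}x\big),\qquad \delta_j=2^{-l+(D-j)(d+1)}.\tag{6}$$

Here $A_j(x)$ is the dyadic cube of side $2^{-j}$ containing $x$, and $T_A$ translates and rescales $A$ onto the unit cube.

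To estimate $Q(X_{n+1})$, run the recursion separately on the last $m$ observations, for $m=0,\dots,n$. This gives $n+1$ forecasts. Around each, take the smallest closed ball containing more than half of them. Let $\bar q_n$ be the first forecast whose ball has the least radius. Nothing in this procedure depends on $\beta$, $L$ or $\kappa$.

**Theorem 3.** *Let $Q\in\mathcal H(\beta,L)$, with $\beta>0$ and $L\ge1$. For $0<\varepsilon\le1$ put*

$$\Gamma(\varepsilon)=(1+\varepsilon\sqrt p)\,\frac p{\varepsilon^2}\Big(\frac L\varepsilon\Big)^{k/\beta}.$$

*(i) For every covariate sequence, $EN(\varepsilon)\le C\Gamma(\varepsilon)$. Almost surely, $N(\varepsilon)\le C\Gamma(\varepsilon)$ for all sufficiently small $\varepsilon$.*

*(ii) If $(X_t,Y_t)$ is stationary, then for every $n\ge1$,*

$$P\big(\|\bar q_n-Q(X_{n+1})\|>\varepsilon\big)\le C\,\Gamma(\varepsilon)/n.$$

*Suppose that, for some $k_0>0$ and all $j$, the set $\mathcal X$ meets at most $C_12^{jk_0}$ dyadic cubes of side $2^{-j}$. Then $k$ may be replaced by $k_0$ in $\Gamma$, with $C$ depending also on $C_1$ and $k_0$.*

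By (i), the $j$th largest error ever made is almost surely $O(j^{-\beta/(2\beta+k)})$. This is the classical minimax rate for $j$ independent observations (Stone, 1982).

### 3.4 Optimality and the cost of dependence

Let $\mathcal M^{\rm st}$ be the class of stationary laws satisfying (A1)–(A2), with $\mathcal X=[0,1]^k$ and $Q\in\mathcal H(\beta,L)$. Let $\mathcal M^{\rm iid}$ be the subclass with iid pairs. An estimator $T$ may use the first $n$ pairs and $X_{n+1}$. For $r>0$ define

$$R_n^{\rm st}(r)=\inf_T\sup_{\mathcal M^{\rm st}}E\min\{1,\|T-Q(X_{n+1})\|\}^r,$$

and define $R_n^{\rm iid}(r)$ likewise. Put $r^*=2+k/\beta$.

**Theorem 4.** *Let $L\ge1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\|u\|$.*

*(i) For all $n\ge1$ and $0<\varepsilon\le c$,*

$$\inf_T\sup_{\mathcal M^{\rm iid}}P\big(\|T-Q(X_{n+1})\|>\varepsilon\big)\ge c\min\Big\{1,\ \frac p{n\varepsilon^2}\Big(\frac L\varepsilon\Big)^{k/\beta}\Big\}.$$

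*In (ii) and (iii), $n\to\infty$ with all other parameters fixed.*

*(ii) For every $\beta>0$ and $r\ne r^*$,*

$$R_n^{\rm st}(r)\asymp R_n^{\rm iid}(r)\asymp n^{-\min(1,\,r/r^*)}.$$

*(iii) If $\beta$ is not an integer, then $R_n^{\rm st}(r^*)\asymp(\log n)/n$. If $\beta\le1$, then $R_n^{\rm iid}(r^*)\asymp1/n$.*

Thus Theorem 3(ii) is sharp at all small $\varepsilon$ for fixed $p$. It is also sharp in $p$ when $\varepsilon\le cp^{-1/2}$. The logarithm in (iii) comes from series that stay at one point long enough for all other information to leave the sample.

## 4. Application

We return to model (1), with $p$ fixed and $\mathcal X=[0,1]^k$. Constants in this section may depend on the model. We assume:

**(M)** The errors are identically distributed, and $e_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. They have a bounded density, which is locally Lipschitz if $p=2$. The functions $\mu$ and $\Sigma$ are $C^2$ near $\mathcal X$, and $\Sigma$ is positive definite.

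Rai et al. assume an error density without stating these bounds on it. We impose them to justify a second-order expansion of the score, a step that their proof also takes.

**Proposition 1.** *Under (M), conditions (A1)–(A2) hold for some $\kappa$, and $Q\in\mathcal H(2,L)$ for some $L$.*

**Corollary 1.** *Assume (M).*

*(i) Let $x$ be an interior point and let $K$ be symmetric. Suppose that, for some fixed $\ell$, the law of $X_t$ given $\mathcal F_{t-\ell}$ has a density $f_t$ near $x$. Suppose also that $(f_t(x))_t$ is stationary and ergodic with mean in $(0,\infty)$, and that $E|f_t(z)-f_t(x)|\le C\|z-x\|$. If $b\to0$ and $nb^k\to\infty$, then*

$$\|\hat q_n(x)-Q(x)\|=O_P\Big(\sqrt{p/(nb^k)}+b^2\Big).$$

*(ii) If $(X_t,Y_t)$ is merely stationary, then for $0<z\le n^{2/(k+4)}$,*

$$P\big(\|\bar q_n-Q(X_{n+1})\|>z\,n^{-2/(k+4)}\big)\le Cz^{-2-k/2}.$$

In Rai et al., $X_t$ is a function of iid variables $(\dots,\eta_{t-1},\eta_t)$. Let $\mathcal F_t$ be generated by $(\eta_{i+1},e_i)_{i\le t}$ and take $\ell=2$. Ergodicity is then automatic. By orthogonality of martingale projections, the Lipschitz condition in (i) holds if their dependence coefficients satisfy $\sum_{i\ge0}\theta_i^2<\infty$, whereas they assume summability. It also holds if $X_t$ is any function of the earlier innovations plus a new innovation with a Lipschitz density. Part (i) therefore gives (2) whenever $nb^{k+4}=O(1)$, without short memory, exogeneity or moments.

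## 5. Conclusions

At the current covariate, conditional geometric quantiles can be estimated at the optimal rate, and with the optimal tail, whatever the memory of a stationary covariate process. Neither the smoothness nor the intrinsic dimension needs to be known.

Some questions remain. The index $u$ is fixed throughout. We have not removed the factor $1+\varepsilon\sqrt p$ from Theorem 3, and the comparison at the critical moment is complete only for $\beta<1$. Finally, $\bar q_n$ is a theoretical construction, and we report no numerical study. A fast estimator with the same guarantee would be useful.

## Appendix A. Proofs

Write $s=\sqrt p$. We use two known inequalities.

The first is Theorem 3.4 of Pinelis (1994), in Bernstein form. Let a martingale $M_t$ in a Hilbert space start at zero. If its increments have norm at most $a$, and their conditional second moments sum to at most $v$, then

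$$P\big(\max_t\|M_t\|\ge z\big)\le2\exp\{-z^2/(2v+2az/3)\}.\tag{A.1}$$

In particular, if the increments vanish outside at most $m$ predictable times, then $\max_t\|M_t\|\le ma$ is sub-Gaussian with scale $Ca\sqrt m$.

The second is Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8). A continuous process on a subset of a unit ball of $\mathbb R^k$, with sub-Gaussian increments of scale $a\|x-x'\|$, has expected oscillation at most $Ca$.

**Lemma 1.** *Let $R(y,h)=\|y-h\|-\|y\|+\langle S(y),h\rangle$. Then*

$$R(y,h)\le\min\Big\{2\|h\|,\frac{\|h\|^2}{2\|y\|}\Big\},\qquad\|S(y-h)-S(y)\|\le2\min\Big\{1,\frac{\|h\|}{\|y\|}\Big\}.$$

*If $\|h\|\le s$, then also $R(y,h)\ge h^\top J(y)h/(2s)$.*

*Proof.* The case $y=0$ is immediate. The upper bounds follow from the triangle inequality and $2\|y\|\|y-h\|\le\|y\|^2+\|y-h\|^2$. For the lower bound, put $v=\|y-h\|$ and $w=\langle S(y),y-h\rangle$. Then $R=v-w\ge0$ and $v^2-w^2=h^\top(I-S(y)S(y)^\top)h$, while $v+w\le2(\|y\|+s)$. ∎

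**Lemma 2.** *Let positive weights $\nu_t$ sum to one, and let $Y_t=q_0+\Delta_t+y_t$ with $\|\Delta_t\|\le\omega$. Suppose that, for some $\zeta>0$,*

$$\Big\|\sum\nu_t\{S(y_t)+u\}\Big\|\le\zeta,\qquad\sum\nu_tJ(y_t)\succeq\frac I{4\kappa},\qquad\sum\nu_t\min\Big\{1,\frac\omega{\|y_t\|}\Big\}\le\zeta+\frac{\kappa\omega}s.$$

*The last condition is omitted if $\omega=0$. If $\eta=s\zeta+\omega\le s/(21\kappa)$, then every minimizer of $F(q)=\sum\nu_t\|Y_t-q\|-\langle u,q\rangle$ is within $20\kappa\eta$ of $q_0$.*

*Proof.* Let $\|h\|=20\kappa\eta$, so that $\|h-\Delta_t\|\le s$. We have

$$F(q_0+h)-F(q_0)=\sum\nu_t\big\{R(y_t,h-\Delta_t)-R(y_t,-\Delta_t)-\langle S(y_t)+u,h\rangle\big\}.$$

Since $0\preceq J\preceq I$, we have $(h-\Delta_t)^\top J(y_t)(h-\Delta_t)\ge\frac12h^\top J(y_t)h-\omega^2$. By Lemma 1, $s\{F(q_0+h)-F(q_0)\}$ is therefore at least

$$\frac{\|h\|^2}{16\kappa}-\frac{\omega^2}2-2\omega(s\zeta+\kappa\omega)-s\zeta\|h\|\ge(25-3-20)\kappa\eta^2>0.$$

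Convexity of $F$ completes the proof. ∎

To check the hypotheses of Lemma 2, put $\alpha(y)=s/(\|y\|+s)$ and

$$V(y)=\big(S(y),\ \alpha(y),\ \alpha(y)S(y)S(y)^\top,\ \min\{1,\omega/\|y\|\}\big).$$

Give the matrix entry the Frobenius norm and read $0/0$ as $0$. Then $V$ takes values in a Hilbert space and $\|V\|\le2$. Write $\bar V_t=V(y_t)-E_{t-1}V(y_t)$. If $\|\sum\nu_t\bar V_t\|\le\zeta$, then $\sum\nu_t\{J(y_t)-E_{t-1}J(y_t)\}$ has operator norm at most $2\zeta$.

**Proof of Theorem 1(i).** Take $y_t=Y_t-Q(x)$. Whenever $K_t(x)>0$, Lemma 1 and (A2) give

$$E_{t-1}\|S(y_t)-S(\xi_t)\|\le2\kappa\omega(b)/s.$$

Hence $B_n(x)\le2\kappa\omega(b)$. Moreover,

$$\|J(y_t)-J(\xi_t)\|_{\rm op}\le\omega(b)/s+2\|S(y_t)-S(\xi_t)\|,$$

so $E_{t-1}J(y_t)\succeq I/(2\kappa)$ if $c$ is small. On the event $\|\sum\nu_t(x)\bar V_t\|\le\varepsilon/s$, Lemma 2 therefore applies with $\Delta_t=0$, $\omega=0$ and $\zeta=\{\varepsilon+B_n(x)\}/s$. It gives the required error bound.

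To control that event, consider for each $j\ge0$ the martingale with increments

$$K_t(x)\bar V_t\,\mathbf 1\Big\{\sum_{i\le t}K_i(x)<2^{j+1}m\Big\}.$$

The indicator is predictable, the increments have norm at most $4$, and the conditional second moments sum to at most $2^{j+5}m$. By (A.1),

$$P\Big(\Big\|\sum\nu_t(x)\bar V_t\Big\|>\frac\varepsilon s,\ \ 2^jm\le\sum_{t\le n}K_t(x)<2^{j+1}m\Big)\le2e^{-c2^jm\varepsilon^2/p}.$$

If $m\varepsilon^2/p\ge1$, sum over $j$. Otherwise the assertion is trivial. ∎

**Proof of Theorem 1(ii).** Now take $y_t=\xi_t$ and $\omega=\omega(b)$. Partition $[0,1]^k$ into $M\asymp b^{-k}$ equal cubes of diameter at most $b$, so small that $K((z-z')/b)\ge K(0)/2$ for $z,z'$ in the same cube. For a cube $A$, put

$$Z_A=\sup_{x\in A}\max_{t\le2n}\Big\|\sum_{i=1}^tK_i(x)\bar V_i\Big\|.$$

Let $n_A$ count the times $t\le2n$ at which $X_t$ is within distance $b$ of $A$. Then $\sum_An_A\le Cn$.

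Split these times into groups, the $j$th consisting of those with ranks $2^j,\dots,2^{j+1}-1$. The times are predictable, so we may condition on the past just before a group begins. By (A.1), the largest norm of a partial sum over that group is sub-Gaussian with scale $C2^{j/2}$ at each $x$. Its increments in $x$ have scale $C2^{j/2}\|x-x'\|/b$, because $K$ is Lipschitz. Dudley's bound gives

$$EZ_A\le C\sum_{j\ge0}2^{j/2}P(n_A\ge2^j)\le CE\sqrt{n_A}.$$

By the Cauchy–Schwarz inequality, $E\sum_AZ_A\le C\sqrt{Mn}$.

For each $t\in(n,2n]$, compute the estimator at $X_t$ from observations $t-n,\dots,t-1$. Suppose that $t$ is the $(i+1)$th time in $(n,2n]$ with $X_t\in A$. The previous $i$ such times lie in the window, so the kernel weights total at least $iK(0)/2$. The weighted sum of the $\bar V$'s over the window has norm at most $2Z_A$.

Thus, if $i\ge\max\{1,CsZ_A/\varepsilon\}$, Lemma 2 applies with $q_0=Q(X_t)$ and $\zeta=\varepsilon/s$. The error consequently exceeds $C\{\varepsilon+\omega(b)\}$ at no more than $M+C(s/\varepsilon)\sum_AZ_A$ times.

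By stationarity, this happens with the same probability at each of the $n$ times. That probability is at most $M/n+C(s/\varepsilon)\sqrt{M/n}$. The first term is absorbed by the second if $M\le n$, and otherwise the assertion is trivial. ∎

**Proof of Theorem 2.** *The recursion.* Suppose that the capitals at time $t-1$ are positive and sum to at most one, as they do initially. The left side of (4) is minus the gradient of the convex function

$$q\mapsto\sum_{\gamma=(g,\rho,a)}W_{t-1}(\gamma)\,a\int_{\|g(X_t)\|}^{\|g(X_t)-q\|}\chi(z/\rho)\,dz.$$

Each integral is continuously differentiable and $1$-Lipschitz in $q$, vanishes at zero, and is asymptotic to $\|q\|$ at infinity. By dominated convergence, the sum is continuously differentiable and tends to infinity. The solutions of (4) therefore form a nonempty compact convex set, whose element of least norm is $\mathcal F_{t-1}$-measurable.

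The factors in (5) lie in $[1/2,3/2]$, and (4) shows that the total capital does not change. Hence

$$\sum_\gamma W_t(\gamma)\le1\quad\text{for all }t.\tag{A.2}$$

*Choice of bettors.* Choose $\rho=2^{-i}$ in $(\varepsilon/6,\varepsilon/3]$, and let $a=2^{-j}$ be the largest power of two with

$$a\le\frac{\min\{1,\rho s\}}{1152\,\kappa^2}.\tag{A.3}$$

Then $i,j\le C\log(2/\varepsilon)$. Let $\mathcal G$ consist of the bettors with this tolerance and stake for which $\sup_{\mathcal X}\|g-Q\|\le\rho/(3\kappa)$. Their total initial capital satisfies

$$w\ge(ij)^{-2}e^{-H(\varepsilon/(18\kappa))}.$$

We may assume that the right side is positive.

*One round.* Put $\mathcal E(h)=E_{t-1}R(\xi_t,h)$. By Lemma 1 and (A2),

$$\frac{\|h\|\min\{\|h\|/s,1\}}{2\kappa}\le\mathcal E(h)\le\frac{\kappa\|h\|^2}{2s}.\tag{A.4}$$

For $\|h\|>s$, the lower bound uses convexity and $\mathcal E(0)=0$.

Fix $\gamma\in\mathcal G$ and define the predictable quantities

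$$h=\tilde q_t-Q(X_t),\qquad\Delta=g(X_t)-Q(X_t),\qquad z=\|\Delta-h\|,\qquad v=\min\{z/s,1\}.$$

The factor in (5) equals $1+a'U$, where

$$a'=a\chi(z/\rho),\qquad U=\langle S(\Delta-h),\,S(\xi_t-h)+u\rangle.$$

If $z\le\rho$, the factor is one. Suppose that $z>\rho$. Then $z/2\le\|h\|\le2z$ and $v\ge\rho/s$. Convexity of the norm gives

$$zU\ge\big\{\|\xi_t-h\|-\langle u,h\rangle\big\}-\big\{\|\xi_t-\Delta\|-\langle u,\Delta\rangle\big\}.$$

By (A1), the right side has conditional mean $\mathcal E(h)-\mathcal E(\Delta)$. By (A.4), this is at least $zv/(8\kappa)-zv/(18\kappa)$. Therefore

$$E_{t-1}U\ge\frac v{16\kappa}.$$

Lemma 1 and (A2) also give

$$E_{t-1}U^2\le\frac{2\kappa}p+8E_{t-1}\min\Big\{1,\frac{\|h\|}{\|\xi_t\|}\Big\}\le\frac{2\kappa}p+16\kappa v.$$

Since $\rho s/p=\rho/s\le v$, condition (A.3) implies $2aE_{t-1}U^2\le v/(32\kappa)$. Using $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, we obtain

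$$E_{t-1}\frac1{1+a'U}\le1-\frac{a'v}{32\kappa}.$$

If $\|h\|>\varepsilon$, then $z>2\rho$ and so $a'=a$. With $\lambda=a\rho/(32\kappa s)$, it follows that in every case

$$E_{t-1}\frac{W_{t-1}(\gamma)}{W_t(\gamma)}\le\exp\big(-\lambda\,\mathbf 1\{\|h\|>\varepsilon\}\big).\tag{A.5}$$

*All rounds.* Let $N_t$ count the errors larger than $\varepsilon$ up to time $t$. By (A.5), $e^{\lambda N_t}W_0(\gamma)/W_t(\gamma)$ is a supermartingale starting at one. The Cauchy–Schwarz inequality and (A.2) give

$$w^2\le\sum_{\gamma\in\mathcal G}\frac{W_0(\gamma)^2}{W_t(\gamma)}.$$

Multiplying by $e^{\lambda N_t}$ and taking expectations yields $w^2Ee^{\lambda N_t}\le w$. By monotone convergence, $Ee^{\lambda N(\varepsilon)}\le1/w$. Finally, $\lambda\ge c\varepsilon^2/(1+\varepsilon s)$. ∎

**Proof of Theorem 3.** We treat general $k_0$, since $k_0=k$ is always allowed. We first show that

$$H(\delta)\le Cp(L/\delta)^{k_0/\beta},\qquad0<\delta\le1.\tag{A.6}$$

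Let $d=\lceil\beta\rceil-1$. By Taylor's theorem, on each dyadic cube $A$ of side $2^{-j}$ there is a polynomial $U_A$ of degree at most $d$ within $C_0L2^{-j\beta}$ of $Q$, where $C_0\ge1$. Take the least $l$ with $2^{1-l}\le\delta$, and then the least $D$ with $C_0L2^{-D\beta}\le2^{-l}$. As $\beta\le d+1$, we have $C_0L2^{-j\beta}\le\delta_j$ for $0\le j\le D$.

We choose the polynomials in (6) inductively so that the sum $g_j$ of the terms up to level $j$ is within $2\delta_j$ of $Q$. This holds for $g_{-1}=0$, with $\delta_{-1}=2^{d+1}\delta_0\ge L$. On a cube $A$ of level $j$, the polynomial $U_A-g_{j-1}$ has norm at most

$$\delta_j+2\delta_{j-1}\le2^{d+3}\delta_j.$$

Some $P_A\in\mathcal P_d$ therefore brings $g_j$ within $\delta_j$ of $U_A$, which completes the induction. In particular, $g_D$ is within $\delta$ of $Q$.

Only the cubes meeting $\mathcal X$ matter, and there are at most $C2^{Dk_0}\le C(L/\delta)^{k_0/\beta}$ of them. The polynomials form a normed space of dimension $p\binom{k+d}{d}$, so the volume bound for nets gives $\log|\mathcal P_d|\le Cp$. The choice of $(d,D,l)$ adds at most $C\log(2+D+l)$ to $H(\delta)$. This proves (A.6).

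Combining (A.6) with Theorem 2,

$$E\exp\Big\{\frac{c\,\varepsilon^2N(\varepsilon)}{1+\varepsilon s}\Big\}\le\exp\big\{Cp(L/\varepsilon)^{k_0/\beta}\big\}.$$

Jensen's inequality gives $EN(\varepsilon)\le C\Gamma(\varepsilon)$. For a larger $C$, Markov's inequality gives

$$P\{N(\varepsilon)>C\Gamma(\varepsilon)\}\le\exp(-\varepsilon^{-k_0/\beta}).$$

The Borel–Cantelli lemma along $\varepsilon=2^{-j}$ and the monotonicity of $N$ complete the proof of (i).

For (ii), stationarity shows that the forecast based on the last $m$ observations has the same error distribution as $\tilde q_{m+1}$. The expected number of the $n+1$ forecasts with error above $\varepsilon/3$ is therefore at most $EN(\varepsilon/3)$. Except with probability $2EN(\varepsilon/3)/(n+1)$, more than half have error at most $\varepsilon/3$.

In that case the ball around each accurate forecast has radius at most $2\varepsilon/3$, and hence so does the ball around $\bar q_n$. The latter contains an accurate forecast, because two majorities intersect. Thus $\|\bar q_n-Q(X_{n+1})\|\le\varepsilon$. ∎

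**Proof of Theorem 4.** The lower bounds use Assouad's method in the model

$$Y_t=Q(X_t)+e_t-z_u.$$

Here the $e_t$ are iid standard Gaussian vectors independent of the covariates, and $z_u$ is their geometric $u$-quantile. Condition (A1) holds by definition.

We check (A2) for $\xi=e-z_u$. Comparing the criterion at $z_u$ and at zero gives $(1-\|u\|)\|z_u\|\le s$. Shifting a standard Gaussian vector makes its norm stochastically larger. Hence $E\|\xi\|^{-1}\le C/s$, and $E\|\xi\|^{-2}\le1/(p-2)$ if $p\ge3$. For a unit vector $v$ and $p\ge3$, the Gaussian Poincaré inequality gives $\operatorname{Var}\langle v,S(\xi)\rangle\le E\|\xi\|^{-2}$. For $p=2$ this variance is at most one.

Finally, with probability at least $1/2$, the component of $\xi$ orthogonal to $v$ has norm at least $cs$ while $\|\xi\|\le Cs/(1-\|u\|)$. On that event, $v^\top J(\xi)v$ is bounded below in terms of $\|u\|$ alone. This determines $\kappa_0$.

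Fix a smooth function $\psi$ supported in $(0,1)^k$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^k$. Let $\Phi$ be the standard normal distribution function.

*Part (i).* Divide $[0,1]^k$ into $M=\lfloor c_1(L/\varepsilon)^{1/\beta}\rfloor^k$ equal cubes $A$, and set

$$Q(x)=\frac{3\varepsilon}{s}\sum_A\tau_A\,\psi(T_Ax),$$

with independent uniform $\tau_A\in\{-1,1\}^p$. For small $c_1$ we have $Q\in\mathcal H(\beta,L)$, and $M\ge1$ when $\varepsilon\le c$. Let the covariates be iid, with mass

$$\pi=\min\{1/M,\ p/(50n\varepsilon^2)\}$$

at each centre and the remaining mass at the origin.

Given that $X_{n+1}$ is the centre of $A$, with probability at least $1/2$ this centre has been observed at most $p/(25\varepsilon^2)$ times. Any rule then misjudges each coordinate of $\tau_A$ with probability at least $\Phi(-3/5)>1/4$. So, with probability at least $1/7$, more than $p/8$ coordinates of $T$ have the wrong sign. In that case the error exceeds $\varepsilon$. Averaged over the signs, the error probability is at least $M\pi/14$, as required.

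*Part (ii).* Theorem 3 gives

$$R_n^{\rm iid}(r)\le R_n^{\rm st}(r)\le\int_0^1r\varepsilon^{r-1}\min\Big\{1,\frac C{n\varepsilon^{r^*}}\Big\}\,d\varepsilon.$$

The integral has order $n^{-r/r^*}$, $(\log n)/n$ or $1/n$, according as $r<r^*$, $r=r^*$ or $r>r^*$. Part (i), with $\varepsilon=cn^{-1/r^*}$ and with $\varepsilon=c$, gives $R_n^{\rm iid}(r)\ge c\max\{n^{-r/r^*},1/n\}$. This proves (ii), and also one half of each assertion in (iii).

*Part (iii), stationary lower bound.* Fix a unit vector $v$ and set

$$Q(x)=c_2v\sum_{j\ge0}2^{-j\beta}\,\tau_{A_j(x)}\,\psi\big(T_{A_j(x)}x\big),$$

with independent uniform signs $\tau_A\in\{-1,1\}$. Put $\beta'=\beta-\lfloor\beta\rfloor\in(0,1)$. Differentiating termwise and using

$$\sum_{j\ge0}2^{-j\beta'}\min\{1,2^jh\}\le Ch^{\beta'},$$

we see that $Q\in\mathcal H(\beta,L)$ for small $c_2$.

Let the covariates alternate between $n$ steps at the origin and $n$ independent uniform draws, with a uniformly distributed phase. This process is stationary. For each $m=1,\dots,n-1$, with probability $1/(2n)$ the point $X_{n+1}$ is a uniform draw and the sample contains exactly $m$ uniform draws.

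Condition on this event. Take the least $j\ge0$ with $2^{j(2\beta+k)}\ge m$, and put $A=A_j(X_{n+1})$. With probability at least $2^{-k-1}$, we have $\psi(T_AX_{n+1})=1$ and at most $2m2^{-jk}\le2^{1+2j\beta}$ of the $m$ draws lie in $A$. Observations at the origin carry no information about the signs.

Even when all other signs are known, $\tau_A$ is then misjudged with probability at least $\Phi(-\sqrt2c_2)$. Hence the error is at least $c_22^{-j\beta}\ge cm^{-1/r^*}$ with probability at least $c$. Therefore

$$R_n^{\rm st}(r^*)\ge\frac cn\sum_{m=1}^{n-1}\frac1m\ge\frac{c\log n}n.$$

*Part (iii), iid upper bound.* Let $\beta\le1$, and let $n(A)$ count the points $X_1,\dots,X_{n+1}$ in $A$. Call a dyadic cube of side $h_A$ *heavy* if $n(A)\ge2h_A^{-2\beta}$. The unit cube is heavy, and the maximal non-heavy cubes form a partition $\mathcal A$ of it.

Let $h$ be the side of the member of $\mathcal A$ containing $X_{n+1}$. Its parent is heavy, and so contains at least $(2h)^{-2\beta}$ of the first $n$ covariates. Let $T$ be the unweighted geometric quantile of the corresponding responses.

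Given all the covariates, the responses are independent, and (A1)–(A2) hold conditionally by the tower property. The oscillation of $Q$ on the parent is at most $Ch^\beta$. For $\varepsilon$ and $h$ below a constant, Lemma 2 and (A.1) therefore give

$$P\big(\|T-Q(X_{n+1})\|>C(\varepsilon+h^\beta)\mid X_1,\dots,X_{n+1}\big)\le2e^{-c\varepsilon^2h^{-2\beta}}.$$

Integration bounds the conditional risk by $Ch^{\beta r^*}=Ch^{2\beta+k}$. For larger $h$ the same bound is trivial. Since $\mathcal A$ is a symmetric function of the $n+1$ covariates, exchangeability gives

$$Eh^{2\beta+k}=\frac1{n+1}E\sum_{A\in\mathcal A}n(A)h_A^{2\beta+k}\le\frac2{n+1}E\sum_{A\in\mathcal A}h_A^k=\frac2{n+1}.\qquad∎$$

**Proof of Proposition 1.** Put $\sigma=\Sigma^{1/2}$ and $\Psi(q,z)=ES(\mu(z)+\sigma(z)e_t-q)+u$. If $f_e$ is the error density, then

$$\Psi(q,z)=G\big(\sigma(z),\,\sigma(z)^{-1}\{q-\mu(z)\}\big)+u,\qquad G(B,w)=\int S(Bv)f_e(v+w)\,dv.$$

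By homogeneity, a derivative of $S(Bv)$ of order $j$ in $v$, and of any order in $B$, is $O(\|v\|^{-j})$, locally uniformly over invertible $B$.

Split $S(Bv)$ by a smooth cutoff around $v=0$. The outer part has bounded derivatives and contributes a smooth function to $G$. The inner part has integrable weak derivatives in $v$ of order one, and also of order two if $p\ge3$. When $p=2$, place the second derivative in $w$ on $f_e$. In either case the second weak derivatives of $G$ are locally bounded, so $\Psi$ has locally Lipschitz first derivatives.

The function $-\Psi(\cdot,z)$ is the gradient of the quantile criterion, which tends to infinity with $\|q\|$ because $\|u\|<1$. Its Hessian is $E[(I-S(y)S(y)^\top)/\|y\|]$, where $y=\mu(z)+\sigma(z)e_t-q$. This matrix is positive definite since $y$ has a density. Hence $\Psi(\cdot,z)$ has a unique zero $Q(z)$, which gives (A1). By the implicit function theorem, $Q$ has the Lipschitz derivative $-(\partial_q\Psi)^{-1}\partial_z\Psi$ on $\mathcal X$.

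The first matrix in (A2) is a continuous, positive definite function of $X_t$ on a compact set. The second quantity is bounded because $f_e$ is bounded and $p\ge2$. The third condition holds for $\kappa\ge p$. ∎

**Proof of Corollary 1.** Part (ii) is Theorem 3(ii) with $\beta=2$.

For (i), let $g$ be bounded and supported in the unit ball. Centre each $g((X_t-x)/b)$ at its conditional mean given $\mathcal F_{t-\ell}$. The centred terms are martingale differences along each residue class modulo $\ell$, with second moments $O(b^k)$. The Lipschitz condition on $f_t$ then gives

$$\sum_{t\le n}g\Big(\frac{X_t-x}b\Big)=b^k\Big(\int g\Big)\sum_{t\le n}f_t(x)+O_P\big(nb^{k+1}+\sqrt{nb^k}\big).$$

With $g=K$, the ergodic theorem shows that $\sum_tK_t(x)/(nb^k)$ tends in probability to a positive constant. With $g(v)=vK(v)$, symmetry gives

$$\sum_t\nu_t(x)(X_t-x)=O_P\big(b^2+b/\sqrt{nb^k}\big).$$

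By the proof of Proposition 1, whenever $K_t(x)>0$,

$$E_{t-1}\big[S(Y_t-Q(x))+u\big]=\Psi(Q(x),X_t)=\partial_z\Psi(Q(x),x)(X_t-x)+O(b^2).$$

Thus $B_n(x)=O_P(b^2+b/\sqrt{nb^k})$. Apply Theorem 1(i) with $m$ a small multiple of $nb^k$ and $\varepsilon$ a large multiple of $\sqrt{p/(nb^k)}$. ∎
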